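\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ndim}{\text{\rm N-dim}}
\newcommand{\Np}{\mathcal{N}^{(p)}}

\title{Margin Natarajan Dimension:\\ a Short Proof of the Generalized Sauer Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guaranteed risks for large margin classifiers are expressed in terms of
covering numbers. For models with values in $\R^Q$, Guermeur's generalized
Sauer lemma bounds these numbers by means of the margin Natarajan dimension.
We prove this lemma by a single induction, which builds the cover directly and
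needs no packing number, discretized class or auxiliary dimension. The proof is
self-contained, and it lowers both the base and the exponent of the bound.
\end{abstract}

\section{Introduction}

Sauer's lemma \citep{Sau72} turns the VC dimension of a class of dichotomies
into a bound on its size on a sample. Its counterpart for real-valued functions
is due to \citet{ABCH97}. For $Q$-category classifiers which output one score
per category, the corresponding statement is the main theorem of
\citet{Gue07a}, whose proof is given in \citet{Gue04}; see also \citet{Gue07b}.
That proof follows the scheme of \citet{ABCH97}. It moves from covering numbers
to packing numbers, from the class to a discretized class, and from the margin
Natarajan dimension to a ``strong'' dimension. It then pairs off the elements
of a separated family and applies the pigeonhole principle recursively. The
later version for a related class of margin functions
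\citep[Lemma~8]{Gue18} still goes through packing, strong shattering and
repeated pigeonholing.

In this paper, the theorem is obtained without any of these steps. The
functions are submitted to a finite list of threshold tests. Every test has a
side on which the number of shattered sets is at least halved, so that this
side can be covered by induction. The functions which avoid all such sides fit
in a single ball. The idea of halving the number of shattered sets is borrowed
from the work of \citet{AHHM22} on partial concept classes.

Section~\ref{sec:basic} recalls the margin operators and the covering numbers.
Section~\ref{sec:main} states and proves the theorem, and then compares the
proof with the closest earlier arguments. Section~\ref{sec:scales}, on which
the main proof does not depend, extends it to other scales and to the form
required by the multi-class support vector machines (M-SVMs).

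\section{Margin operators and covering numbers of $Q$-category classifiers}
\label{sec:basic}

Throughout, $Q\ge 2$ is an integer and $\G$ is a class of functions
$g=(g_k)_{1\le k\le Q}$ from a set $\X$ into $\R^Q$. The notions below are
those of \citet{Gue07a}.

\begin{definition}[$\Delta$ and $\Delta^*$ operators]
For $g\in\G$, $x\in\X$ and $1\le k\le Q$, put
\[
\Delta g_k(x)=\frac12\Bigl(g_k(x)-\max_{l\ne k}g_l(x)\Bigr),\qquad
\Delta^* g_k(x)=\operatorname{sign}\bigl(\Delta g_k(x)\bigr)\cdot\max_{l}\Delta g_l(x).
\]
\end{definition}

\begin{definition}[$\pi_\gamma$ operator {\citep{Bar98}}]
For $\gamma>0$, the operator $\pi_\gamma$ applies
$u\mapsto\operatorname{sign}(u)\min(|u|,\gamma)$ to every component. We write
$\Delta_\gamma=\pi_\gamma\circ\Delta$ and
$\Delta^*_\gamma=\pi_\gamma\circ\Delta^*$.
\end{definition}

For $k\ne l$ we have $\Delta g_k\le\frac12(g_k-g_l)\le-\Delta g_l$. Since
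$\pi_\gamma$ is odd and nondecreasing, this gives
\begin{equation}
\label{eq:sum}
\Delta_\gamma g_k(x)+\Delta_\gamma g_l(x)\le 0\qquad(k\ne l).
\end{equation}

\begin{definition}[Proper covering numbers]
Let $E$ be a class of functions from $\X$ into $\R^Q$. For a finite set
$S\subset\X$, put $\rho_S(f,f')=\max_{x\in S}\|f(x)-f'(x)\|_\infty$. Then
$\Np(\epsilon,E,\rho_S)$ is the least number of open $\rho_S$-balls of radius
$\epsilon$, with centers in $E$, needed to cover $E$. Its supremum over the
sets $S$ of cardinality $n$ is written $\Np_{\infty,\infty}(\epsilon,E,n)$.
\end{definition}

\section{Bounding covering numbers by halving the number of shattered sets}
\label{sec:main}

The capacity measure which controls these numbers is the following one.

\begin{definition}[Natarajan dimension with margin $\eta$ {\citep{Gue07a}}]
\label{def:ndim}
Let $\eta>0$. Distinct points $x_1,\dots,x_n$ are \emph{$\eta$-N-shattered} by
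$\Delta_\gamma\G$ if one can attach to each $x_i$ two categories $k_i\ne l_i$
and a real number $b_i$ so that, for every $y\in\{-1,1\}^n$, some $g\in\G$
satisfies, for all $i$,
\[
\Delta_\gamma g_{k_i}(x_i)\ge\eta+b_i\ \text{ if } y_i=1,\qquad
\Delta_\gamma g_{l_i}(x_i)\ge\eta-b_i\ \text{ if } y_i=-1.
\]
The supremum of the $n$ for which such points exist is
$\Ndim(\Delta_\gamma\G,\eta)$.
\end{definition}

In the statement below, \eqref{eq:old} is the bound of Theorem~2 in
\citet{Gue07a}, under the same hypotheses, and \eqref{eq:new} is the sharper
one which comes out of our proof. An expression $d\log_2(c/d)$ is read as $0$
when $d=0$.

\begin{theorem}[Generalized Sauer lemma]
\label{thm:main}
Let $\gamma\in(0,1]$ and $d=\Ndim(\Delta_\gamma\G,\gamma/24)$. For every
positive integer $m$ with $2m\ge d$,
\begin{align}
\Np_{\infty,\infty}(\gamma/4,\Delta^*_\gamma\G,2m)
&<2\,(22\,mQ)^{\lfloor d\log_2(12emQ(Q-1)/d)\rfloor}\label{eq:new}\\
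&\le 2\,\bigl(288\,mQ^2(Q-1)\bigr)^{\lceil d\log_2(23emQ(Q-1)/d)\rceil}.
\label{eq:old}
\end{align}
\end{theorem}

For the proof, fix a set $S\subset\X$ of $2m$ points and put $\eta=\gamma/24$.
We use the conditions of Definition~\ref{def:ndim} for six values of $b$ only.

\begin{definition}[Tests]
A \emph{test} is a quadruple $\tau=(x,k,l,b)$ with $x\in S$, $k\ne l$ and
$b\in\{0,4\eta,\dots,20\eta\}$. Its two \emph{sides} are
\[
\tau^+=\{g\in\G:\Delta_\gamma g_k(x)\ge\eta+b\},\qquad
\tau^-=\{g\in\G:\Delta_\gamma g_l(x)\ge\eta-b\}.
\]
A class $\F\subset\G$ \emph{shatters} a set $A$ of tests if, however one side
is chosen for each test of $A$, some element of $\F$ lies in all the chosen
sides. The number of sets shattered by $\F$ is denoted by $s(\F)$.
\end{definition}

There are $T=12mQ(Q-1)$ tests. There are at most $H=22mQ$ sides, since a side
is specified by a point, a category and one of eleven thresholds. A nonempty
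class shatters the empty set, so $s(\F)=0$ only if $\F$ is empty. The first
lemma says that the tests tell distant functions apart.

\begin{lemma}[Separation]
\label{lem:sep}
If $\rho_S(\Delta^*_\gamma g,\Delta^*_\gamma g')\ge\gamma/4$, then $g$ and $g'$
lie on opposite sides of some test.
\end{lemma}

\begin{proof}
Take $x\in S$ such that
$D=\|\Delta^*_\gamma g(x)-\Delta^*_\gamma g'(x)\|_\infty\ge6\eta$. Let $k$ index
a largest component of $g(x)$ and put $t=\Delta_\gamma g_k(x)\in[0,24\eta]$.
The vector $\Delta^*_\gamma g(x)$ has $t$ in position $k$ and $-t$ elsewhere
(if the largest component is tied, then $t=0$). Define $k'$ and $t'$ from $g'$
in the same way. By symmetry we may assume $t\ge t'$.
\begin{itemize}
\item If $k'\ne k$, then $D=t+t'$. Take $l=k'$, so that
$\Delta_\gamma g'_l(x)=t'$.
\item If $k'=k$, then $D=t-t'$. Take $l\ne k$ maximizing $g'_l(x)$, so that
$\Delta_\gamma g'_l(x)=-t'$.
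\end{itemize}
In both cases $\Delta_\gamma g'_l(x)=D-t$ and $t\ge D/2\ge3\eta$. Choose
$b\in\{0,4\eta,\dots,20\eta\}$ with $\eta+b\le t<5\eta+b$. Then
$\Delta_\gamma g'_l(x)\ge6\eta-t>\eta-b$. Hence $g\in\tau^+$ and $g'\in\tau^-$
for $\tau=(x,k,l,b)$.
\end{proof}

The second lemma gathers the two properties of $s$ that we need. Part (i) is
the counting step in the proof of Sauer's lemma by \citet{Paj85}.

\begin{lemma}[Counting shattered sets]
\label{lem:count}
\leavevmode
\begin{enumerate}
\item[\rm(i)] $s(\F\cap\tau^+)+s(\F\cap\tau^-)\le s(\F)$ for every
$\F\subset\G$ and every test $\tau$.
\item[\rm(ii)] $s(\G)\le 2^{d\log_2(eT/d)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The two sides of $\tau$ are disjoint by \eqref{eq:sum}. So a set $A$
shattered by $\F\cap\tau^+$ or by $\F\cap\tau^-$ does not contain $\tau$. Such
a set is shattered by $\F$. If it is shattered by both subclasses, then $\F$
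shatters $A\cup\{\tau\}$ as well.

(ii) Consider two distinct tests at the same point, $\tau_1=(x,k_1,l_1,b_1)$
and $\tau_2=(x,k_2,l_2,b_2)$, with $b_1\ge b_2\ge0$. By \eqref{eq:sum},
$\tau_1^+$ is disjoint from $\tau_2^+$ if $k_1\ne k_2$, and from $\tau_2^-$ if
$k_1=k_2$. The tests of a shattered set thus have distinct points. These points
are $\eta$-N-shattered, so there are at most $d$ of them. This settles the case
$d=0$. Otherwise $1\le d\le2m\le T$, and
\[
s(\G)\le\sum_{j=0}^d\binom Tj
\le\Bigl(\frac Td\Bigr)^d\Bigl(1+\frac dT\Bigr)^T
\le\Bigl(\frac{eT}d\Bigr)^d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\F\subset\G$, write $N(\F)=\Np(\gamma/4,\Delta^*_\gamma\F,\rho_S)$. We
show by induction on $r\ge0$ that
\begin{equation}
\label{eq:ind}
s(\F)<2^r\quad\Longrightarrow\quad N(\F)\le\sum_{0\le j<r}H^j.
\end{equation}
For $r=0$, the class $\F$ is empty. Suppose now that $s(\F)<2^{r+1}$, and call
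a side $\sigma$ \emph{light} if $s(\F\cap\sigma)<2^r$. By
Lemma~\ref{lem:count}(i), every test has a light side. Let $\F_0$ be the set of
elements of $\F$ which lie in no light side. No test has elements of $\F_0$ on
both of its sides, so $N(\F_0)\le1$ by Lemma~\ref{lem:sep}. As $\F$ is the union
of $\F_0$ and of the classes $\F\cap\sigma$ with $\sigma$ light,
\[
N(\F)\le1+\sum_{\sigma\text{ light}}N(\F\cap\sigma)
\le1+H\sum_{0\le j<r}H^j=\sum_{0\le j<r+1}H^j.
\]
This proves \eqref{eq:ind}. Put $L=\lfloor d\log_2(eT/d)\rfloor\ge0$.
Lemma~\ref{lem:count}(ii) gives $s(\G)<2^{L+1}$, and so
$N(\G)\le1+H+\dots+H^L<2H^L$. These bounds do not depend on $S$, whence
\eqref{eq:new}. Comparing bases and exponents gives \eqref{eq:old}.
\end{proof}

Lemma~\ref{lem:sep} is a version, for functions that have not been discretized,
of Guermeur's principle that two separated functions shatter a point. The
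restriction to $b\ge0$ appears in \citet{Gue18}, and counts like those of
Lemma~\ref{lem:count} are already present in \citet{ABCH97} and \citet{Gue07b}.
The saving comes from the way Lemma~\ref{lem:count}(i) is used. Those proofs
bound $s$ from below for a large separated family. They must therefore find a
test with \emph{two large} sides, which is the purpose of the packing, pairing
and pigeonhole steps. Here it is enough that each test have \emph{one light}
side, and this is immediate.

The closest earlier argument is the proof of Theorem~12 in \citet{AHHM22},
which makes the same use of the count for partial binary functions. It runs an
algorithm through the domain, predicts each label by comparing numbers of
shattered sets, bounds the number of wrong predictions, and encodes the output
by their positions. \citet{AMMSW26} apply that theorem repeatedly to
thresholded real-valued classes, and so obtain covers, not necessarily proper,
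without packing numbers. In the induction \eqref{eq:ind}, all the light sides
are removed at once, for all thresholds and categories. This dispenses with the
algorithm, the encoding and the repetition, and yields a proper cover with
explicit constants. Recursion on the lighter side is itself a classical device.
It underlies the clique versus independent set protocol of \citet{Yan91} and
the upper bounds for the Alon--Saks--Seymour problem \citep{MV09,Fox26}.

\section{Other scales and the case of the M-SVMs}
\label{sec:scales}

The values $\gamma/4$ and $\gamma/24$ matter only for the choice of the
thresholds, and the hypothesis $\gamma\le1$ was never used. Any margin smaller
than half the radius can be treated in the same way.

\begin{theorem}[Arbitrary scales]
\label{thm:scales}
Let $0<2\eta<\epsilon\le2\gamma$, $d=\Ndim(\Delta_\gamma\G,\eta)$ and
$K=\lfloor(\gamma-\eta)/(\epsilon-2\eta)\rfloor+1$. For every positive integer
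$n\ge d$,
\[
\Np_{\infty,\infty}(\epsilon,\Delta^*_\gamma\G,n)
<2\,\bigl((2K-1)nQ\bigr)^{\lfloor d\log_2(eKnQ(Q-1)/d)\rfloor}.
\]
\end{theorem}

\begin{proof}
Take $|S|=n$, put $\delta=\epsilon-2\eta$, and let $b$ range over
$\{0,\delta,\dots,(K-1)\delta\}$. Then $T=KnQ(Q-1)$ and $H=(2K-1)nQ\ge2$. In the
proof of Lemma~\ref{lem:sep}, the hypothesis $D\ge\epsilon$ gives
$\eta<\epsilon/2\le t\le\gamma$. Hence some $b$ satisfies
$\eta+b\le t<\eta+b+\delta$, and then
$\Delta_\gamma g'_l(x)\ge\epsilon-t>\eta-b$. Lemma~\ref{lem:count} and the
induction are unchanged.
\end{proof}

The application to the M-SVMs in \citet{Gue07a} calls for a variant of the
lemma without $\pi_\gamma$. It concerns functions
$g_k(x)=\langle w_k,\Phi(x)\rangle$ in a feature space, with
$\|\Phi(x)\|\le\Lambda_\Phi$ and $\frac12\|w_k-w_l\|\le\Lambda_w$. By the
Cauchy--Schwarz inequality, $|\Delta g_k(x)|\le\Lambda_w\Lambda_\Phi$. For
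$\gamma=\Lambda_w\Lambda_\Phi$, we thus have $\Delta_\gamma\G=\Delta\G$ and
$\Delta^*_\gamma\G=\Delta^*\G$, and Theorem~\ref{thm:scales} is such a variant.

\section{Conclusions and future work}

The generalized Sauer lemma for the margin Natarajan dimension follows from two
elementary lemmas and one induction carried out on the original class. Along
the way, the base of the bound drops from $288mQ^2(Q-1)$ to $22mQ$, and the
margin $\gamma/24$ can be raised to any value below $\gamma/8$ at the price of
larger constants. For fixed $d$ and $Q$, the logarithm of the bound is still of
order $\ln^2m$. For real-valued classes, the order $\ln m$ is attainable when
the radius is large enough compared with the margin \citep{AMMSW26}. We do not
know whether an argument as short as the present one can achieve this for the
margin Natarajan dimension.

\begin{thebibliography}{99}

\bibitem[Aiyer et~al.(2026)]{AMMSW26}
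S.~Aiyer, Y.~Mansour, S.~Moran, H.~Shao, and T.~Waknine.
\newblock Scale-sensitive shattering: learnability and evaluability at optimal
scale.
\newblock arXiv:2605.13684, 2026.

\bibitem[Alon et~al.(1997)]{ABCH97}
N.~Alon, S.~Ben-David, N.~Cesa-Bianchi, and D.~Haussler.
\newblock Scale-sensitive dimensions, uniform convergence, and learnability.
\newblock {\em Journal of the ACM}, 44(4):615--631, 1997.

\bibitem[Alon et~al.(2022)]{AHHM22}
N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran.
\newblock A theory of PAC learnability of partial concept classes.
\newblock In {\em FOCS 2021}, pages 658--671, 2022. arXiv:2107.08444.

\bibitem[Bartlett(1998)]{Bar98}
P.L. Bartlett.
\newblock The sample complexity of pattern classification with neural networks:
the size of the weights is more important than the size of the network.
\newblock {\em IEEE Transactions on Information Theory}, 44(2):525--536, 1998.

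\bibitem[Fox(2026)]{Fox26}
J.~Fox.
\newblock A note on the Alon--Saks--Seymour problem.
\newblock arXiv:2605.28915, 2026.

\bibitem[Guermeur(2004)]{Gue04}
Y.~Guermeur.
\newblock Large margin multi-category discriminant models and scale-sensitive
$\Psi$-dimensions.
\newblock Technical Report RR-5314, INRIA, 2004 (revised in 2006).

\bibitem[Guermeur(2007a)]{Gue07a}
Y.~Guermeur.
\newblock Scale-sensitive $\Psi$-dimensions: the capacity measures for
classifiers taking values in $\R^Q$.
\newblock arXiv:0706.3679, 2007.

\bibitem[Guermeur(2007b)]{Gue07b}
Y.~Guermeur.
\newblock VC theory of large margin multi-category classifiers.
\newblock {\em Journal of Machine Learning Research}, 8:2551--2594, 2007.

\bibitem[Guermeur(2018)]{Gue18}
Y.~Guermeur.
\newblock Combinatorial and structural results for $\gamma$-$\Psi$-dimensions.
\newblock arXiv:1809.07310, 2018 (revised in 2020).

\bibitem[Mubayi and Vishwanathan(2009)]{MV09}
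D.~Mubayi and S.~Vishwanathan.
\newblock Biclique coverings and the chromatic number.
\newblock arXiv:0903.3048, 2009.

\bibitem[Pajor(1985)]{Paj85}
A.~Pajor.
\newblock {\em Sous-espaces $\ell_1^n$ des espaces de Banach}.
\newblock Hermann, Paris, 1985.

\bibitem[Sauer(1972)]{Sau72}
N.~Sauer.
\newblock On the density of families of sets.
\newblock {\em Journal of Combinatorial Theory (A)}, 13:145--147, 1972.

\bibitem[Yannakakis(1991)]{Yan91}
M.~Yannakakis.
\newblock Expressing combinatorial optimization problems by linear programs.
\newblock {\em Journal of Computer and System Sciences}, 43(3):441--466, 1991.

\end{thebibliography}

\end{document}
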